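# Limit archives of averaged Hausdorff postprocessing for regular bi-objective problems: lower bounds and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Rudolph et al. determined the archives that minimize the averaged Hausdorff distance $\Delta_p$ to linear and spherical Pareto fronts, and proposed to approximate them by postprocessing all points of an evolutionary run. We determine what this postprocessing, with linear interpolation, returns as the budget tends to infinity. We assume a connected differentiable front, a regularity condition on the problem, and sampling densities that are bounded, uniformly positive and equicontinuous. The archive then converges, almost surely for the backward update and in probability for the forward update. The limit does not depend on the evolutionary algorithm, but it is evenly spread in an explicit non-Euclidean norm. Unless the front is a segment, it misses the optimal $\Delta_p$ value by a small constant factor for all large archive sizes. On the concave quarter circle it is suboptimal for every size $m\ge2$. For nondegenerate smooth problems with this front and at least three variables, the ratio of its largest to its smallest gap tends to a number between $1.082$ and $1.148$ as $m\to\infty$. One additional resampling step removes the bias.

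**Keywords** Evolutionary multiobjective optimization · $\Delta_p$ indicator · Archiving · Reference front · Poisson process

## 1 Introduction

An evolutionary multiobjective algorithm (EMOA) is often expected to deliver a few solutions that are evenly spread along the Pareto front. The averaged Hausdorff distance $\Delta_p$ [12] turns this wish into an optimization problem. Rudolph, Schütze, Grimme, Domínguez-Medina and Trautmann [10] solved it for linear fronts and, with $p\in\{1,2\}$, for the concave quarter circle. In both cases the optimal archive consists of the midpoints of $m$ arcs of equal length.

They also proposed a method for computing such archives after the run of an EMOA. All nondominated points of the run are joined by a polygon, and $m$ reference points are placed on it at equal distances. A greedy archiver then selects stored points close to the reference points. They found the results to be near the optimal archives, and noted that the greedy selection leaves convergence unguaranteed. This raises the question of how close the method can get when the budget is unlimited.

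This paper has two aims. The first is to identify the limit. Under the assumptions of Sect. 2 the greedy archiver is no obstacle, since it converges to its reference points (Theorem 2). The obstacle is the polygon. It converges to the front, but keeps zigzagging on ever smaller scales. Its length converges almost surely to the length of the front in the norm

$$\|(\xi,\eta)\|_{[\beta]}=(\beta+1)\,\mathsf E\sqrt{\xi^2U^2+\eta^2V^2},\tag{1}$$

where $U,V$ are independent with density $\beta(1-t)^{\beta-1}$ on $(0,1)$ (Theorem 1). For nondegenerate smooth problems in $n$ variables, $\beta=(n-1)/2$. Selection, recombination and population size have no influence on this limit.

The second aim is to compare the limit with the optimum. The norm (1) overstates diagonal directions, so diagonal parts of the front attract too many archive points. For large archives this gives a lower bound on every regular front other than a segment (Theorem 3). On the quarter circle the limit is suboptimal for every $m\ge2$. As $m\to\infty$, its points are on average as far from the optimal archive as random points of the front would be (Theorem 4). We also find the largest asymptotic loss that the reference front can suffer in an arbitrary convergent run (Theorem 5). Finally, we give a corrected method that converges to the evenly spread archive (Theorem 6).

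Two restrictions should be kept in mind. Our sampling assumption covers Gaussian mutation with step sizes bounded above and below. It does not cover vanishing step sizes or the coordinatewise mutation used in the experiments of [10]. Also, $\Delta_p$ reacts weakly to uneven gaps: under our assumptions the gaps can differ by almost 15%, while the asymptotic loss in $\Delta_1$ against the evenly spread archive stays below 0.5%.

Interpolated reference fronts go back to Gerstl et al. [5] and the archiver to [11]. Reference sets built from the data of a run are also used in the Newton method of Wang et al. [14]. Chord lengths between points *on* the front are used for equal spacing in [6], and the additivity of the Manhattan distance along a front is exploited in [4]. The *number* of nondominated points of an independent sample near a curve is well studied [1, 3, 15]. The closest result to Theorem 1 that we know is Yukich's weak law for Poisson statistics near a surface [15]. He shows in particular that a Poisson–Voronoi approximation distorts surface area by a universal factor. A constant factor would be harmless here, whereas ours depends on the direction, as is familiar from length estimators for digital curves [2]. Beyond the explicit limit, Theorem 1 adds almost sure convergence, densities that vanish or blow up at the front, and adaptive sampling. For adaptive sampling we use the soft local times of Popov and Teixeira [9].

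Section 2 states the method and the assumptions. Sections 3 and 4 determine the limits of the reference front and of the archive. Section 5 compares them with the optimal archives, Sect. 6 presents the correction, and Sect. 7 concludes.

## 2 Background

Let $X\subset\mathbb R^n$ be compact and let $f:X\to\mathbb R^2$ be continuous, with both objectives to be minimized. We write $y\preceq z$ if $y_1\le z_1$ and $y_2\le z_2$. If also $y\ne z$, then $y$ *dominates* $z$. The nondominated points of a set $S$ form $\mathsf{ND}(S)$, and $F^*=\mathsf{ND}(f(X))$ is the Pareto front. Distances are Euclidean, $B(y,\delta)$ is a closed ball, and $d_H$ is the Hausdorff distance.

**Definition 1** For finite sets $A,R$ and $1\le p<\infty$, let $\Delta_p(A,R)=\max\{\mathsf{GD}_p(A,R),\mathsf{IGD}_p(A,R)\}$, where

$$\mathsf{GD}_p(A,R)^p=\frac1{|A|}\sum_{y\in A}d(y,R)^p,\qquad \mathsf{IGD}_p(A,R)^p=\frac1{|R|}\sum_{r\in R}d(r,A)^p .$$

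For $R=F^*$ the second average is taken with respect to arc length. We write $\Delta_p^*(m)$ for the infimum of $\Delta_p(A,F^*)$ over archives of $m$ points of $f(X)$.

### 2.1 The postprocessing

Let $x_1,x_2,\dots$ be the evaluated points and $E_N=\mathsf{ND}(\{f(x_1),\dots,f(x_N)\})$. The method of [10, Sects. 4.2 and 5.1] has three steps.

1. Join the points of $E_N$ from left to right by a polygon $P_N$, of length $L_N$.
2. Let the *reference front* $R_N$ consist of the points of $P_N$ at arc lengths $(i-\frac12)L_N/m$, $i=1,\dots,m$.
3. Start with $A=\emptyset$ and feed in the stored objective vectors one at a time. For each $y$, set $A=\mathsf{ND}(A\cup\{y\})$. If now $|A|=m+1$, delete a point $y^*$ that minimizes $\Delta_p(A\setminus\{y^*\},R_N)$.

The output is $A_N$. The *forward* update feeds $f(x_1),\dots,f(x_N)$ in this order, and the *backward* update uses the reverse order. The *filtered* update feeds only $E_N$, in any order. Our results hold for every tie-breaking rule and every exponent in step 3.

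### 2.2 Problems and algorithms

**Definition 2** The problem is *regular of order* $\beta>0$ if the following hold.

- **(P1)** $F^*$ is the graph of a continuous function $\psi:[a,b]\to\mathbb R$, $a<b$, which is $C^1$ on $(a,b)$ with $\psi'<0$.
- **(P2)** Every point of $F^*$ has exactly one preimage, and each objective has exactly one minimizer.
- **(P3)** Let $h(y)=y_2-\psi(y_1)$, and let $\nu$ be the image under $f$ of Lebesgue measure on $X$. Near each point $(u,\psi(u))$ with $a<u<b$, the measure $\nu$ has a density $\rho(y)h(y)^{\beta-1}\mathbf 1_{\{h(y)>0\}}$ with $\rho$ continuous and positive.

The second part of (P2) excludes weakly optimal tails at the ends of the front. Condition (P3) follows from the usual second-order optimality condition.

**Lemma 1** *Let $n\ge2$ and assume* (P1) *and* (P2). *Suppose that for every $u\in(a,b)$ the preimage $x$ of $(u,\psi(u))$ is interior to $X$, that $f$ is $C^\infty$ near $x$ with $\nabla f_1(x)\neq0$, and that the Hessian of $f_2-\psi'(u)f_1$ at $x$ is positive definite on $\nabla f_1(x)^\perp$. Then* (P3) *holds with $\beta=(n-1)/2$.*

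*Proof* The point $x$ minimizes $f_2-\psi(f_1)$ locally, so $\nabla f_2(x)=\psi'(u)\nabla f_1(x)$. Hence $x$ is a nondegenerate minimum of $f_2$ on the level set of $f_1$. The Morse lemma with a parameter gives local coordinates $(v,z)\in\mathbb R\times\mathbb R^{n-1}$ in which $f=(v,\tilde\psi(v)+\|z\|^2)$. By (P2) and compactness, the whole preimage of a small neighborhood of $f(x)$ lies in this chart. Therefore $\tilde\psi=\psi$ near $u$. If $J>0$ is the Jacobian of the chart, polar coordinates in $z$ give the density $\frac12h^{(n-3)/2}\int_{S^{n-2}}J(y_1,\sqrt h\,\omega)\,d\omega$. □

We call these problems *nondegenerate smooth*. One example is $f(x)=(\|x-c_1\|^2,\|x-c_2\|^2)$ on a box with $c_1\ne c_2$ in its interior. Another, whose front is the concave quarter circle, is

$$f(x)=(\sin x_1,\cos x_1)+(x_2^2+\dots+x_n^2)\,(1,1),\qquad X=[0,\tfrac\pi2]\times[-1,1]^{n-1}.\tag{2}$$

**Definition 3** An algorithm is *diffuse* if, given $x_1,\dots,x_{t-1}$, the point $x_t$ has a density $g_t$ on $X$ with $0<c\le g_t\le C$. The constants $c,C$ and a modulus of continuity of $g_t$ must be independent of $t$ and of the history.

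Uniform random search is diffuse. So is any EMOA that starts uniformly and creates each offspring by Gaussian mutation of a point of $X$, redrawing infeasible offspring, if the eigenvalues of the covariance matrices stay in a compact subset of $(0,\infty)$. The mutated point may be produced by any selection and recombination scheme.

In Sects. 3 and 4 the problem is regular of order $\beta$ and the algorithm is diffuse. We prepare three tools under these assumptions. The first is quoted from [9, Sect. 1.3 and Proposition 4.3].

**Lemma 2** (Popov and Teixeira) *The run can be constructed together with a unit-rate Poisson process $\Pi$ on $X\times(0,\infty)$ and independent standard exponential variables $e_t$ so that, for every $N$, the points $x_1,\dots,x_N$ are exactly the first components of those $(x,v)\in\Pi$ that satisfy*

$$v\le G_N(x):=\sum_{t\le N}e_tg_t(x).$$

Second, for every compact subinterval of $(a,b)$ there are $K\ge1$ and $\delta_0>0$ such that, for all front points $y$ over it and all $\delta\le\delta_0$,

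$$K^{-1}\delta^{\beta+1}\le\nu(B(y,\delta))\le K\delta^{\beta+1},\tag{3}$$

$$z\in f(X),\ \ z\preceq z'\in B(y,\delta)\ \Longrightarrow\ z\in B(y,K\delta).\tag{4}$$

Here (3) follows by integrating the density in (P3). In (4) we have $z_1\le y_1+\delta$ and $\psi(z_1)\le z_2\le y_2+\delta$, and $|\psi'|$ is locally bounded above and away from zero.

**Lemma 3** *Almost surely $d_H(E_N,F^*)\to0$. Consequently, the end points of $P_N$ tend to those of $F^*$, and the length of its longest edge tends to zero.*

*Proof* By (3) and $g_t\ge c$, the samples almost surely accumulate at every point of $F^*$. Let $y$ be a limit of points $y^N\in E_N$ along a subsequence, and choose $z\in F^*$ with $z\preceq y$. Suppose $y\ne z$. If $y_1=z_1$, then $z_1>a$ by (P2), and we move $z$ slightly to the left along the front. The case $y_2=z_2$ is symmetric. So we may assume that $z$ is smaller than $y$ in both coordinates. Then the same holds for some sample, which dominates $y^N$ for large $N$. This contradiction shows $y\in F^*$.

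Conversely, samples tending to $z\in F^*$ are weakly dominated by points of $E_N$. Every limit of these points is feasible and $\preceq z$, hence equal to $z$. The last two claims follow because the vertices are ordered by abscissa and $F^*$ is a continuous graph. □

## 3 Limit reference fronts

### 3.1 A family of norms

Let $k_\beta(\theta)=\|(\cos\theta,\sin\theta)\|_{[\beta]}$ for $0\le\theta\le\pi/2$, and let $\kappa_\beta=k_\beta(\pi/4)$. Note that $\mathsf EU=1/(\beta+1)$.

**Lemma 4** (a) *The function $k_\beta$ is continuous, symmetric about $\pi/4$, and strictly increasing on $[0,\pi/4]$, with $k_\beta(0)=1$.*

(b) *The number $\kappa_\beta$ is nondecreasing in $\beta$, and*

$$\kappa_1=\frac{2+\sqrt2\ln(1+\sqrt2)}3=1.0821\ldots,\qquad \kappa_\infty:=\lim_{\beta\to\infty}\kappa_\beta=\frac{\sqrt2+\ln(1+\sqrt2)}2=1.1477\ldots$$

*Proof* (a) Put $t=\sin^2\theta$. The continuous function $t\mapsto\mathsf E\sqrt{(1-t)U^2+tV^2}$ is symmetric about $1/2$. It is strictly concave because $U\ne V$ almost surely.

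(b) The variable $(\beta+1)U$ has mean 1 and survival function $(1-t/(\beta+1))_+^\beta$. For $\beta<\beta'$, divide the survival function for $\beta'$ by that for $\beta$. On $[0,\beta+1)$ the logarithm of this quotient has derivative

$$\frac{(\beta'-\beta)(t-1)}{(\beta+1-t)(\beta'+1-t)}.$$

So the survival functions cross exactly once, and the one for $\beta'$ is the larger after the crossing. Since the means agree, expectations of convex functions are at least as large for $\beta'$ [13, Theorem 3.A.44]. Applying this to each of the two variables in (1) proves monotonicity.

For $\beta=1$ the variables are uniform, and $\mathsf E\sqrt{U^2+V^2}=(\sqrt2+\ln(1+\sqrt2))/3$. As $\beta\to\infty$, the variable $(\beta+1)U$ tends in law to a standard exponential, and its second moment is at most 2. Hence $\kappa_\infty=\sqrt2\int_0^1\sqrt{t^2+(1-t)^2}\,dt$, which is the stated value. □

### 3.2 The length of the polygon

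Let $\varphi:[0,\infty)^2\to\mathbb R$ be continuous and positively homogeneous of degree one. An edge from $y$ to $y'$, with $y_1<y_1'$, gets the weight $\varphi(y_1'-y_1,y_2-y_2')$. Let $\Lambda_N^\varphi(I)$ be the total weight of the edges of $P_N$ that have both abscissae in the interval $I$. Define

$$\varphi_\beta(\xi,\eta)=(\beta+1)\,\mathsf E\,\varphi(\xi U,\eta V).$$

**Theorem 1** *For a regular problem of order $\beta$ and a diffuse algorithm, almost surely and for all intervals $I$,*

$$\lim_{N\to\infty}\Lambda_N^\varphi(I)=\int_{I\cap[a,b]}\varphi_\beta(1,|\psi'(u)|)\,du.\tag{5}$$

*Proof* *Step 1: a local lower bound suffices.* For the Manhattan weight $\xi+\eta$ we have $\varphi_\beta=\varphi$. The sum telescopes, so (5) follows from Lemma 3. For general $\varphi$ choose $M$ with $|\varphi|\le M(\xi+\eta)$. If the lower bound in (5) holds for both nonnegative weights $M(\xi+\eta)\pm\varphi$, then (5) holds for $\varphi$.

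It therefore suffices to bound the limit inferior from below when $\varphi\ge0$. By monotonicity in $I$, we need only consider the countably many compact subintervals of $(a,b)$ with rational ends.

Fix $u_0\in(a,b)$ and $\varepsilon>0$, and put $\sigma=|\psi'(u_0)|$. We shall find an open interval $I_0\ni u_0$ such that, for every compact interval $I\subset I_0$, almost surely

$$\liminf_{N\to\infty}\Lambda_N^\varphi(I)\ge(\varphi_\beta(1,\sigma)-\varepsilon)\,|I|.\tag{6}$$

This is enough. We may shrink $I_0$ so that the integrand in (5) varies by at most $\varepsilon$ on it. Then we cut a given compact interval into finitely many such $I$, add the inequalities, and let $\varepsilon\to0$ along a sequence.

*Step 2: removing the adaptivity.* Fix $q>1$, to be chosen at the end. Let $y^0=(u_0,\psi(u_0))=f(x^0)$ and $\rho_0=\rho(y^0)$. Choose an open rectangle $Q\ni y^0$ so small that the following quantities differ by a factor of at most $q$:

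- $\rho(y)$ from $\rho_0$, and $|\psi'(y_1)|$ from $\sigma$, for $y\in Q$;
- $g_t(x)$ from $g_t(x^0)$, for all $t$, all histories and all $x\in f^{-1}(Q)$.

The second requirement can be met because $f^{-1}(Q)$ shrinks to $x^0$, by (P2) and compactness. Choose $I_0$ so that the front over its closure lies in $Q$.

Use Lemma 2 and put $\Pi_\lambda=\{f(x):(x,v)\in\Pi,\ v\le\lambda\}$. This is a Poisson process of intensity $\lambda\nu$. Define $j=j(N)$ by $q^{j+1}\le G_N(x^0)<q^{j+2}$. Then $j(N)\to\infty$ almost surely, and $q^j\le G_N\le q^{j+3}$ on $f^{-1}(Q)$. Hence

$$\Pi_{q^j}\cap Q\ \subseteq\ \{f(x_1),\dots,f(x_N)\}\cap Q\ \subseteq\ \Pi_{q^{j+3}}.\tag{7}$$

*Step 3: edges that every such sample has.* Now let $j$ be a large deterministic integer. Put

$$\lambda=q^j,\qquad \delta=\lambda^{-1/(2\beta+2)},\qquad \ell=q\delta/\sigma,$$

and let $I'$ be $I$ without its initial piece of length $\ell$. Call $z$ a *corner* if $z_1\in I'$ and $0<h(z)\le\delta$. All feasible points $y\preceq z$ then lie in the curvilinear triangle

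$$D(z)=\{y:\ \psi^{-1}(z_2)\le y_1\le z_1,\ \ \psi(y_1)\le y_2\le z_2\}.$$

For large $j$ this triangle lies in $Q$ and has width at most $\ell$.

Call a pair $y,y'\in\Pi_\lambda$ with $y_1<y_1'$ and $y_2>y_2'$ *safe* if $z=(y_1',y_2)$ is a corner and $D(z)$ contains no further point of $\Pi_{q^3\lambda}$. A point that dominates $y$ or $y'$ would lie in $D(z)$, and so would a nondominated point between them. A safe pair is therefore an edge of the polygon of every sample satisfying (7). Let $Z_j$ be the total weight of the safe pairs. For large $N$ we obtain

$$\Lambda_N^\varphi(I)\ge Z_{j(N)}.\tag{8}$$

Cut $I'$ into $O(1/\delta)$ half-open pieces of length $\ell$, the last possibly shorter. Split $Z_j$ according to the piece containing $z_1$. Each summand counts distinct edges of one monotone polygon inside a box with sides $O(\delta)$, so it is $O(\delta)$. It depends only on the points of $\Pi$ whose first objective lies in that piece or at most $\ell$ to its left. Summands of nonadjacent pieces are thus independent, and $\operatorname{Var}Z_j=O(\delta)$. This bound is summable in $j$. By Chebyshev's inequality and the Borel–Cantelli lemma,

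$$Z_j-\mathsf EZ_j\to0\quad\text{almost surely}.\tag{9}$$

*Step 4: the expectation.* The Mecke equation for pairs of Poisson points [7, Theorem 4.4] gives

$$\mathsf EZ_j=\lambda^2\iint\varphi(y_1'-y_1,y_2-y_2')\,e^{-q^3\lambda\nu(D(z))}\,\nu(dy)\,\nu(dy').$$

The integral extends over pairs with $y_1<y_1'$ and $y_2>y_2'$ for which $z=(y_1',y_2)$ is a corner. Parameterize them by $u\in I'$, $\tau=h(z)\in(0,\delta]$ and $\alpha,\alpha'\in(0,1)$:

$$y=\big(\psi^{-1}(\psi(u)+\tau\alpha),\ \psi(u)+\tau\big),\qquad y'=\big(u,\ \psi(u)+\tau(1-\alpha')\big).$$

The Jacobian is $\tau^2/|\psi'(y_1)|\ge\tau^2/(q\sigma)$. The heights are $h(y)=\tau(1-\alpha)$ and $h(y')=\tau(1-\alpha')$. By the mean value theorem, the weight is at least $\tau\underline\varphi(\alpha,\alpha')$, where

$$\underline\varphi(\alpha,\alpha')=\min\{\varphi(\alpha/\sigma',\alpha'):\ \sigma/q\le\sigma'\le q\sigma\}.$$

Integrating the density in (P3) over the triangle gives

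$$\lambda\nu(D(z))\le q^2\Gamma\tau^{\beta+1},\qquad \Gamma=\frac{\lambda\rho_0}{\sigma\beta(\beta+1)}.$$

Altogether,

$$\mathsf EZ_j\ge|I'|\,\frac{\lambda^2\rho_0^2}{q^3\sigma\beta^2}\;\mathsf E\,\underline\varphi(U,V)\int_0^\delta\tau^{2\beta+1}e^{-q^5\Gamma\tau^{\beta+1}}d\tau .$$

Since $\Gamma\delta^{\beta+1}\to\infty$, the last integral is asymptotic to $1/((\beta+1)q^{10}\Gamma^2)$. Both $\lambda$ and $\rho_0$ cancel, and

$$\liminf_{j\to\infty}\mathsf EZ_j\ge q^{-13}(\beta+1)\,\sigma\,\mathsf E\,\underline\varphi(U,V)\,|I|.$$

As $q\downarrow1$, the coefficient of $|I|$ tends to $(\beta+1)\sigma\,\mathsf E\varphi(U/\sigma,V)=\varphi_\beta(1,\sigma)$. Choosing $q$ close to 1 and using (8) and (9), we obtain (6). □

The cancellation of $\lambda\rho_0$ explains why the algorithm does not matter. Sampling a part of the front more often makes the teeth of the polygon smaller there, but does not change the distribution of their shapes.

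**Definition 4** Let $\gamma:[0,L]\to F^*$ be the arc length parameterization, from left to right. For measurable $w:[0,L]\to[1,\sqrt2]$, put $W(s)=\int_0^sw$ and

$$R_m[w]=\{\gamma(s_1),\dots,\gamma(s_m)\},\qquad W(s_i)=(i-\tfrac12)\,W(L)/m.$$

Let $w_\beta(s)=k_\beta(\theta(s))$, where $\theta(s)$ is the acute angle between the tangent at $\gamma(s)$ and the first axis.

Thus $R_m[1]$ is the evenly spread archive, while $R_m[w_\beta]$ is evenly spread in the norm (1).

**Corollary 1** *Under the assumptions of Theorem 1, $R_N\to R_m[w_\beta]$ almost surely for every $m$.*

*Proof* Apply Theorem 1 to the Euclidean weight. Since the longest edge vanishes, the length of $P_N$ to the left of $\gamma(s)$ tends to $\int_0^sw_\beta$, and $L_N\to\int_0^Lw_\beta$. The limit function is continuous and strictly increasing. Hence the abscissae of the reference points converge to those of $R_m[w_\beta]$. Their distances to $F^*$ vanish by Lemma 3. □

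## 4 Limit archives

The archiver minimizes the maximum of two terms, so it might sacrifice a well placed point in order to reduce $\mathsf{GD}_p$. The next lemma excludes this.

**Lemma 5** *Let $R$ consist of $m$ points with mutual distances at least $2\sigma$. Let $|Y|=m+1$, and let $y^*\in Y$ minimize $\Delta_p(Y\setminus\{y^*\},R)$. Then $d(r,Y\setminus\{y^*\})=d(r,Y)$ for every $r\in R$ with $d(r,Y)\le\sigma$.*

*Proof* Otherwise $y^*$ is the unique nearest point to such an $r$. Then $d(y^*,R)\le\sigma$, and deleting $y^*$ strictly increases $\mathsf{IGD}_p$.

Assign every reference point to a nearest point of $Y$, and call a point of $Y$ *idle* if nothing is assigned to it. There are $k\ge1$ idle points, and deleting one leaves $\mathsf{IGD}_p$ unchanged. Every idle $y$ satisfies $d(y,R)\le d(y^*,R)\le\sigma$. If not, deleting $y$ instead of $y^*$ would give smaller values of both $\mathsf{GD}_p$ and $\mathsf{IGD}_p$.

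For each of the other $m+1-k$ points of $Y$, mark a closest one among the reference points assigned to it. Each of the $k-1$ unmarked reference points is at least as far from its point of $Y$ as the marked one. Since the two are at least $2\sigma$ apart, the unmarked one has distance at least $\sigma$ from $Y$. For any idle $y^0$ it follows that

$$\sum_{y\in Y\setminus\{y^0\}}d(y,R)^p\le\sum_{r'\text{ marked}}d(r',Y)^p+(k-1)\sigma^p\le\sum_{r'\in R}d(r',Y)^p .$$

Thus $\Delta_p(Y\setminus\{y^0\},R)=\mathsf{IGD}_p(Y,R)<\Delta_p(Y\setminus\{y^*\},R)$, a contradiction. □

The dominance check can still cause deterioration, as it does in other archivers [8]. Take a front of slope $-1$ and the single reference point $0$ on it. In the sequence

$$(\delta,0),\ \ (\delta,-\delta),\ \ (0,1.4\delta),\ \ (-1.4\delta,1.4\delta),\ \ (1.96\delta,0),\ \dots$$

each point replaces its predecessor, and the archive drifts away geometrically. The next theorem shows that this effect does not change the limit of a random run.

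**Theorem 2** *Consider a regular problem of order $\beta$ and a diffuse algorithm, and fix $m$. Then*

$$d_H(A_N,R_m[w_\beta])\to0.$$

*The convergence is almost sure for the backward and filtered updates, and holds in probability for the forward update. More generally, $A_N$ converges in the same sense to $R^\infty$ whenever the reference fronts converge almost surely to a fixed set $R^\infty$ of $m$ distinct points of $F^*$, none of them an end point.*

*Proof* By Corollary 1 it suffices to prove the general statement. Choose $\sigma$ so that the points of $R^\infty$ are more than $2\sigma$ apart. For large $N$ the same holds for $R_N$. Fix $r\in R^\infty$, and let $r_N\in R_N$ tend to $r$. Since $|A_N|\le m$, it suffices to show $d(r,A_N)\to0$.

*Filtered update.* The dominance check deletes nothing. By Lemma 3, some point within $o(1)$ of $r_N$ is fed. From then on, Lemma 5 prevents the distance from $r_N$ to the archive from growing.

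*A sufficient event for the other updates.* Take $K$ and $\delta_0$ from (3) and (4), and put $K'=K(K+2)$. We consider only radii $\delta$ with $K'\delta\le\min\{\delta_0,\sigma\}$. Call $B(r,\delta)$ the *small ball* and $B(r,K'\delta)$ the *large ball*. By (3), the ratio of their $\nu$-measures is at least a constant $\vartheta>0$. Call $\delta$ *good* if the last point fed from the large ball lies in the small ball. We claim that

$$\delta\text{ good and }\|r_N-r\|\le\delta\ \Longrightarrow\ d(r,A_N)\le(K+2)\delta.\tag{10}$$

When that last point is fed, it or a point dominating it survives the dominance check. By (4), the archive then contains a point within $(K+1)\delta$ of $r_N$. By Lemma 5, deletions of $y^*$ preserve this property. Any such point lies in $B(r,(K+2)\delta)$, so by (4) only a point of the large ball can dominate it. No point of the large ball is fed later. This proves (10).

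*Backward update.* Here $\delta$ is good for all large $N$ if the *first* sample in the large ball lies in the small ball. Put $t_0=0$. At time $t_{i-1}$, choose $\delta_i\le1/i$, measurably in the history, so that its large ball contains no sample yet. This is almost surely possible because $\nu(\{r\})=0$. Let $t_i$ be the time of the first visit to that ball, which is almost surely finite.

Given the history at time $t_{i-1}$, the radius $\delta_i$ is good with probability at least $c\vartheta/C$. By the conditional Borel–Cantelli lemma, infinitely many $\delta_i$ are good almost surely. Now (10) gives $d(r,A_N)\to0$.

*Forward update.* Fix $\varepsilon>0$ and an integer $J$. For radii $\varepsilon>\delta_1>\dots>\delta_J$, let $v_i$ be the $\nu$-measure of the $i$-th large ball. Put $T_i=\lceil1/v_i\rceil$ and $T_0=0$. Let the radii decrease so fast that

$$v_1\le\min\{1,1/(2C)\},\qquad T_i\ge2T_{i-1},\qquad C\sum_{i\le J}T_{i-1}v_i<\varepsilon.$$

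For $N\ge T_J$, let $H_i$ be the event that exactly one sample with index in $(N-T_i,N-T_{i-1}]$ falls in the $i$-th large ball, and that it falls in the small ball. Given the history before this window, $H_i$ has probability at least

$$\tfrac12T_i\,c\vartheta v_i\,(1-Cv_i)^{T_i}\ge\tfrac12c\vartheta e^{-4C}=:\zeta>0.$$

The windows are disjoint, so the probability that no $H_i$ occurs is at most $(1-\zeta)^J$. The probability that, for some $i$, one of the last $T_{i-1}$ samples lies in the $i$-th large ball is less than $\varepsilon$. Outside these two events some $\delta_i$ is good. By (10),

$$\limsup_{N\to\infty}\mathsf P\big(d(r,A_N)>(K+2)\varepsilon\big)\le(1-\zeta)^J+\varepsilon.$$

Let $J\to\infty$ and $\varepsilon\to0$. □

## 5 Optimal versus limit archives

By Theorem 2, $\Delta_p(A_N,F^*)$ converges to $\Delta_p(R_m[w_\beta],F^*)$. Lower bounds for this number therefore cannot be overcome by a larger budget.

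### 5.1 Linear and nonlinear Pareto fronts

For $w$ as in Definition 4, put

$$C_p[w]=\left(\frac1L\int_0^Lw\right)\left(\frac1L\int_0^Lw^{-p}\right)^{1/p}.$$

By Jensen's inequality $C_p[w]\ge1$, with equality only if $w$ is constant almost everywhere.

**Lemma 6** *Under* (P1),

$$\lim_{m\to\infty}m\,\Delta_p(R_m[w],F^*)=\frac{L\,C_p[w]}{2(p+1)^{1/p}}.$$

*Proof* The term $\mathsf{GD}_p$ vanishes. The gap $[s_i,s_{i+1}]$ has length $\ell_i=W(L)/(m\bar w_i)$, where $\bar w_i$ is the mean of $w$ on it. The front is monotone, so for $s$ in this gap one of its two ends is the archive point nearest to $\gamma(s)$. The gap therefore contributes

$$\chi_i\,\ell_i\,\frac{(\ell_i/2)^p}{p+1}$$

to $\int_0^L d(\gamma(s),R_m[w])^p\,ds$. Here $\chi_i\le1$ because chords are no longer than arcs. Since $\gamma$ is $C^1$ on $(0,L)$, we have $\chi_i\to1$ uniformly on compact subsets of $(0,L)$. The two end pieces contribute $O(m^{-p-1})$.

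By Lebesgue's differentiation theorem, the step functions with values $\bar w_i$ converge to $w$ almost everywhere. Dominated convergence gives the claim. □

**Theorem 3** *Let the problem be regular of order $\beta$, and let $1\le p<\infty$. If $F^*$ is a segment, the limit archive $R_m[w_\beta]$ is optimal for every $m$. Otherwise*

$$\liminf_{m\to\infty}\frac{\Delta_p(R_m[w_\beta],F^*)}{\Delta_p^*(m)}\ \ge\ C_p[w_\beta]\ >\ 1,$$

*and the ratio of its largest to its smallest gap $s_{i+1}-s_i$ tends to $\sup w_\beta/\inf w_\beta>1$.*

*Proof* On a segment $w_\beta$ is constant. The limit is then $R_m[1]$, which is optimal by [10, Theorem 3].

Otherwise $\theta$ is continuous and nonconstant on $(0,L)$, so its range contains an interval. By Lemma 4, $k_\beta$ takes each value at most twice. Thus $w_\beta$ is continuous and nonconstant, and $C_p[w_\beta]>1$. Now use $\Delta_p^*(m)\le\Delta_p(R_m[1],F^*)$ and Lemma 6. Finally, the gaps are proportional to $1/\bar w_i$. By continuity, the largest and smallest of the $\bar w_i$ tend to $\sup w_\beta$ and $\inf w_\beta$. □

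As $p\to\infty$, the factor $C_p[w_\beta]$ increases to the mean of $w_\beta$ divided by its infimum. For $p=1$, Kantorovich's inequality gives $C_1[w_\beta]\le(1+\kappa_\infty)^2/(4\kappa_\infty)<1.005$.

### 5.2 Spherical concave Pareto fronts

Let $\gamma(s)=(\sin s,\cos s)$ for $0\le s\le\pi/2$, as in (2). Then $w_\beta=k_\beta$. The archive $R_m[1]$ has the angles $s_i^*=(2i-1)\pi/(4m)$, and it is optimal for $p\in\{1,2\}$ [10, Theorems 4 and 5].

**Theorem 4** *Consider a regular problem of order $\beta$ whose front is this quarter circle.*

(a) *For every $m\ge2$ and $1\le p<\infty$, we have $\Delta_p(R_m[w_\beta],F^*)>\Delta_p^*(m)$. Whenever $s_i^*\ne\pi/4$, the angle $s_i$ lies strictly between $s_i^*$ and $\pi/4$.*

(b) *As $m\to\infty$, the ratio of the largest to the smallest gap tends to $\kappa_\beta$. For nondegenerate smooth problems with $n\ge3$, we have $1.082<\kappa_\beta<1.148$.*

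(c) *$\lim_{m\to\infty}m\,\mathsf{GD}_1(R_m[w_\beta],R_m[1])=\pi/8$.*

*Proof* (a) By Lemma 4, $W$ is strictly convex on $[0,\pi/4]$, and $W(\pi/4)=W(L)/2$. Hence $W(s)<sW(L)/L$ for $0<s<\pi/4$. This gives $s_i^*<s_i<\pi/4$ whenever $s_i^*<\pi/4$. The other half is symmetric.

Let $\Phi(t)=\int_0^t(2\sin(\omega/2))^p\,d\omega$, which is strictly convex on $[0,\pi/2]$. Then

$$\frac\pi2\,\Delta_p(R_m[w_\beta],F^*)^p=\Phi(s_1)+2\sum_{i=1}^{m-1}\Phi\Big(\frac{s_{i+1}-s_i}2\Big)+\Phi\Big(\frac\pi2-s_m\Big).$$

The $2m$ arguments, counted with multiplicity, add up to $\pi/2$. They are not all equal, because $s_1>\pi/(4m)$. So the sum exceeds $2m\,\Phi(\pi/(4m))$, which is its value for $R_m[1]$.

(b) This follows from Theorem 3 and Lemmas 1 and 4.

(c) Let $H(t)=\frac2\pi W^{-1}(tW(L))$ and $z_i=mH((i-\frac12)/m)$, so that $s_i=\pi z_i/(2m)$. Then

$$d(\gamma(s_i),R_m[1])=2\sin\Big(\frac\pi{4m}\,d(z_i,\mathbb Z+\tfrac12)\Big).$$

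The function $d(\cdot,\mathbb Z+\frac12)$ has mean $1/4$. It thus suffices to show that $z_1,\dots,z_m$ become equidistributed modulo 1.

The function $H$ is $C^1$ on $[0,1]$. For fixed $J$ we therefore have $z_{i+j}-z_i=jH'(i/m)+o(1)$, uniformly in $i$ and $0\le j<J$. Grouping the indices into blocks of length $J$ gives, for each integer $l\ne0$,

$$\limsup_{m\to\infty}\Big|\frac1m\sum_{i=1}^me^{2\pi\mathrm i\,lz_i}\Big|\le\int_0^1\Big|\frac1J\sum_{j=0}^{J-1}e^{2\pi\mathrm i\,ljH'(t)}\Big|\,dt .$$

By Lemma 4, $H'$ takes each value at most twice, so $lH'(t)\notin\mathbb Z$ for almost all $t$. The right side therefore tends to zero as $J\to\infty$. Weyl's criterion completes the proof. □

The constant $\pi/8$ in (c) is also what uniformly random points of the front achieve in expectation. For $m=100$ we have $\pi/(8m)\approx3.93\cdot10^{-3}$. For comparison, the $\Delta_1$ distances to the optimal archive reported in [10, Table 3], for this size and linear interpolation, range from $1.75\cdot10^{-3}$ to $5.61\cdot10^{-3}$. Those experiments lie outside our assumptions, so this is only a comparison of scales.

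### 5.3 Arbitrary convergent runs

Without any assumption on the algorithm, other limits are possible. The loss of the reference front nevertheless has a sharp bound.

**Theorem 5** *Assume* (P1), *and let $E_N$ be any finite nondominated sets with $d_H(E_N,F^*)\to0$. Every subsequence has a further subsequence, and a measurable $w:[0,L]\to[1,\sqrt2]$, such that $R_N\to R_m[w]$ along it for all $m$. Moreover,*

$$\lim_{m\to\infty}\frac{\Delta_p(R_m[w],F^*)}{\Delta_p(R_m[1],F^*)}\le\bar C_p:=\max_{0\le t\le1}\big(1+(\sqrt2-1)t\big)\big(1-(1-2^{-p/2})t\big)^{1/p}.$$

*Equality occurs for suitable sets $E_N$ lying on or above a segment of slope $-1$.*

*Proof* Consider the length of $P_N$ to the left of $\gamma(s)$ as a function of $s$. These functions are nondecreasing and uniformly bounded. By Helly's theorem, a subsequence converges pointwise to a function $W$. The parts of $P_N$ outside $[a,b]$ have vanishing length, so $W(0)=0$ and $L_N\to W(L)$.

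The length of a monotone path lies between the distance of its ends and $\sqrt2$ times that distance. Adding over fine partitions gives $s'-s\le W(s')-W(s)\le\sqrt2\,(s'-s)$ for $s<s'$. Hence $W=\int w$ with $1\le w\le\sqrt2$, and $R_N\to R_m[w]$ as in Corollary 1.

By Lemma 6, the limit in question is $C_p[w]$. Write the mean of $w$ as $1+(\sqrt2-1)t$. Bounding the convex function $v^{-p}$ by its chord on $[1,\sqrt2]$ gives $C_p[w]\le\bar C_p$.

For equality, take a maximizing $t$. On a fraction $1-t$ of the segment use increasingly dense points of the segment itself. On the rest use the vertices of increasingly fine staircases that rest on it from above. Tilt their steps by vanishing angles so that no vertex is dominated. Then $w=1$ on the first part and $w=\sqrt2$ on the second. □

In particular $\bar C_1=(4+3\sqrt2)/8\approx1.030$, and $\bar C_p\to\sqrt2$ as $p\to\infty$.

## 6 A corrected algorithm

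The bias arises because length is measured on the scale of the sampling error. It can be removed by measuring on a coarser scale, which needs no further evaluations and no knowledge of $\beta$. Insert the following step after step 1 of Sect. 2.1.

> **Step 1′.** Put $J_N=\lceil\ln N\rceil$. Divide $P_N$ into $J_N$ arcs of equal length and replace each arc by its chord. Use the resulting polygon $P_N'$ in step 2.

**Theorem 6** *For a regular problem, a diffuse algorithm and fixed $m$, the corrected method converges to $R_m[1]$. The convergence is almost sure for the backward and filtered updates, and holds in probability for the forward update. In particular, the limit is optimal on segments and, for $p\in\{1,2\}$, on the concave quarter circle.*

*Proof* Fix $[a',b']\subset(a,b)$ and put $\delta_N=N^{-1/(2\beta+2)}$. Over a slightly larger compact interval, take front points whose abscissae are $\delta_N$ apart. By (3), the ball of radius $\delta_N$ around one of them contains no sample with probability at most $\exp(-c\sqrt N/K)$. There are $O(1/\delta_N)$ such balls. By the Borel–Cantelli lemma, almost surely all of them contain a sample for large $N$.

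By (4), each of these front points then has a vertex of $P_N$ within $K\delta_N$. Since $P_N$ is the graph of a decreasing function, it differs from $\psi$ by $O(\delta_N)$ over $[a',b']$.

Move the vertices of $P_N'$ over $[a',b']$ vertically onto the front. This changes the length between any two of them by $O(J_N\delta_N)=o(1)$. The result is a polygon inscribed in the front. Its mesh tends to zero, because the edges of $P_N'$ have length at most $L_N/J_N$. Hence the length of $P_N'$ over any subinterval of $[a',b']$ tends to the corresponding arc length of $F^*$.

The two remaining parts of $P_N'$ are no longer than the Manhattan distances between their ends. The limits of these distances tend to zero as $a'\downarrow a$ and $b'\uparrow b$. So the length of $P_N'$ to the left of $\gamma(s)$ tends to $s$, and its total length tends to $L$. As in Corollary 1, the reference fronts converge almost surely to $R_m[1]$. Theorem 2 gives the convergence of the archives, and [10, Theorems 3–5] gives the optimality. □

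## 7 Conclusions and outlook

For regular bi-objective problems and diffuse algorithms, the $\Delta_p$ postprocessing with linear interpolation has a limit that depends only on the front, the archive size and the order $\beta$. This limit is optimal for arbitrarily large archives exactly when the front is a segment. The greedy archiver does reach its reference points, so the error comes entirely from measuring length along the polygon of all nondominated points. Coarsening this polygon once restores the even spread.

Several questions remain open. We have not determined the limit for vanishing step sizes or coordinatewise mutation, where Theorem 5 only confines the possible reference fronts of convergent runs. We also leave open whether the forward update converges almost surely. Finally, for three objectives the reference front is built from a triangulation [11], and it would be useful to know which surface measure takes the place of the norm (1).
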